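# AN ELEMENTARY PROOF OF POINTWISE CONSISTENCY OF THE LAGUERRE ESTIMATE IN BLOCK-ORIENTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Greblicki and Pawlak on the Laguerre series estimate of a characteristic $m$. The inputs are independent copies of a positive random variable $X$ with density $f$, and $E\{(1+m^2(X))X^{-1/2}\}<\infty$. The noise is white and independent of the input. If the truncation point $N$ and the sample size $n$ satisfy $N\to\infty$ and $N^{1/2}/n\to0$, the estimate converges in probability at each $x>0$ where $m$ and $f$ are differentiable and $f(x)>0$. These hypotheses are weaker than the original ones. No asymptotic formula and no equiconvergence theorem is used. The argument extends to cascade and parallel systems whose linear part has a summable impulse response and an input of finite variance.

**Key Words**—System identification, nonparametric regression, Laguerre functions, Christoffel–Darboux formula, Hammerstein system, pointwise consistency.

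## 1. Introduction

In many block-oriented systems, the static nonlinearity can be read off from the regression of the output on the input. For positive inputs, Greblicki and Pawlak (1994) estimated this regression by a ratio of two empirical Laguerre series. Their main result, Theorem 1, is the pointwise consistency of the ratio in a memoryless system. Their Theorems 3 and 4 carry it over to cascade and parallel connections. See Greblicki and Pawlak (2008) for a general account of such methods.

The difficult part of the original proof is imported from the asymptotic theory of Laguerre polynomials. The bias is treated by the equiconvergence theorem of Szegö (1978), which reduces the question to trigonometric series. The variance is treated by two sharp estimates of Laguerre functions from the same book. The classical convergence results of Uspensky (1927) and Muckenhoupt (1970) also rest on asymptotic analysis.

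In this paper, that theory is not needed. We start from orthonormality and three exact identities. Integration by parts and the Cauchy–Schwarz inequality bound the Laguerre kernel on the diagonal. The diagonal value is also a quadratic form in the two functions that make up the kernel off the diagonal, so the first bound yields a second one. Together they control both the bias and the variance.

Several of the devices are borrowed. Bounding a sum of squared eigenfunctions through a Sobolev inequality is standard in spectral theory (see, e.g., Agmon, 1965). Bounding a single orthogonal polynomial through the diagonal of the kernel is a known method, used for Jacobi polynomials by Erdélyi, Magnus and Nevai (1994). The subtraction in the Appendix follows the treatment of Fourier series by Chernoff (1980). A moment of order $-1/2$ was used by Comte and Genon-Catalot (2018) to bound the integrated variance of Laguerre estimates. The contribution here is the complete short proof obtained by combining these ideas.

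## 2. Preliminaries

Integrals without limits are taken over $(0,\infty)$. The Laguerre functions

$$l_k(y)=e^{-y/2}\sum_{j=0}^k\binom kj\frac{(-y)^j}{j!},\qquad k=0,1,2,\dots,$$

are orthonormal on this interval, and their kernel is $d_N(x,y)=\sum_{k=0}^N l_k(x)l_k(y)$. We use the differential equation, the differentiation formula and the Christoffel–Darboux formula:

$$Al_k=\left(k+\tfrac12\right)l_k,\qquad\text{where } Ah=-(yh')'+\tfrac14\,yh, \tag{1}$$

$$v_N:=(N+1)(l_{N+1}-l_N)=y\left(l_N'-\tfrac12\,l_N\right), \tag{2}$$

$$(x-y)\,d_N(x,y)=l_N(x)v_N(y)-v_N(x)l_N(y). \tag{3}$$

After the exponentials are cancelled, these are elementary identities between polynomials (Szegö, 1978, Sec. 5.1). Nothing else about the Laguerre system is assumed, not even completeness.

Put $M=N+1$ and $w(y)=(1+y)y^{-1/4}$.

**Lemma 1.** For all $N\ge0$ and $x,y>0$,

$$\int d_N^2(x,t)\,dt=d_N(x,x)\le2\sqrt{M/x}, \tag{4}$$

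$$Ml_N^2(y)+v_N^2(y)\le2\sqrt M\,w^2(y), \tag{5}$$

$$|x-y|\,|d_N(x,y)|\le2w(x)w(y). \tag{6}$$

*Proof.* Let $p(y)=d_N(x,y)$ and $D=p(x)>0$. Orthonormality gives $\int p^2=D$. Integrating by parts and using (1), we get

$$\int y\,p'^2\le\int p\,Ap=\sum_{k=0}^N\left(k+\tfrac12\right)l_k^2(x)\le MD.$$

Hence

$$D^2=-2\int_x^\infty pp'\le2\left(\int p^2\right)^{1/2}\left(\frac1x\int y\,p'^2\right)^{1/2}\le2D\sqrt{M/x},$$

which proves (4).

Next, write $u=l_N$ and $v=v_N$. By (2) and (1), $u'=v/y+u/2$ and $v'=-Mu-v/2$. Differentiating (3) with respect to $x$ at $x=y$ gives

$$d_N(y,y)=u'v-v'u=Mu^2+uv+\frac{v^2}{y}\ \ge\ Mu^2+\frac{v^2}{2y}-\frac{yu^2}{2}.$$

Since $u^2\le d_N(y,y)$, it follows that $Mu^2+v^2/(2y)\le(1+y/2)\,d_N(y,y)$. Multiplying by $\max(1,2y)$, we obtain

$$Mu^2+v^2\le(1+y)^2d_N(y,y).$$

This and (4) give (5). Finally, by the Cauchy–Schwarz inequality in the plane and (5),

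$$\left|\sqrt M\,u(x)\cdot v(y)-v(x)\cdot\sqrt M\,u(y)\right|\le2\sqrt M\,w(x)w(y).$$

In view of (3), this is (6). ∎

We also note that, because $1+y\le1+x+|x-y|$,

$$\frac{w(y)}{|x-y|}\le\left(1+\frac{1+x}{\delta}\right)y^{-1/4}\qquad\text{for }|x-y|\ge\delta>0. \tag{7}$$

## 3. Identification in the Memoryless Case

Consider the system

$$Y_i=m(X_i)+\xi_i. \tag{8}$$

The $X_i$ are independent copies of a positive random variable $X$ with density $f$. The $\xi_i$ are uncorrelated, have zero mean and finite variance $\sigma_\xi^2$, and are independent of the input sequence. The characteristic $m$ is measurable, and

$$E\{(1+m^2(X))\,X^{-1/2}\}<\infty. \tag{9}$$

For a fixed $x>0$, let $K_i=d_{N(n)}(x,X_i)$. Written with the kernel, the estimate of Greblicki and Pawlak is

$$\hat m(x)=\frac{\hat g(x)}{\hat f(x)},\qquad \hat g(x)=\frac1n\sum_{i=1}^nY_iK_i,\qquad \hat f(x)=\frac1n\sum_{i=1}^nK_i, \tag{10}$$

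with $\hat m(x)=0$, say, when $\hat f(x)=0$. The truncation point is to satisfy

$$N(n)\to\infty\quad\text{and}\quad N^{1/2}(n)/n\to0\qquad\text{as }n\to\infty. \tag{11}$$

**Theorem 1.** In the system (8), let (9) and (11) hold. Then

$$\hat m(x)\to m(x)\quad\text{as }n\to\infty$$

in probability, for each $x>0$ such that $m$ and $f$ are differentiable at $x$ and $f(x)>0$.

*Proof.* Write $N=N(n)$, and let $\psi$ be either of the functions $1$ and $m$. By (9), the random variable $\psi(X)X^{-1/4}$ has a finite second moment, hence a finite first moment. Thus $\int y^{-1/4}|\psi f|<\infty$. Theorem A, which is proved in the Appendix from Lemma 1, gives

$$E\{\psi(X_1)K_1\}=\int d_N(x,y)\psi(y)f(y)\,dy\to\psi(x)f(x). \tag{12}$$

The function $\psi^2f$ is continuous at $x$, so it is bounded by some $B$ on an interval $|y-x|<\delta$. Outside this interval, (6) and (7) give $|d_N(x,y)|\le Cy^{-1/4}$, with $C$ independent of $N$ and $y$. Therefore, by (4),

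$$E\{\psi^2(X_1)K_1^2\}\le2B\sqrt{M/x}+C^2E\{\psi^2(X)X^{-1/2}\}=O(N^{1/2}). \tag{13}$$

By (11), (12), (13) and independence, $n^{-1}\sum_{i=1}^n\psi(X_i)K_i\to\psi(x)f(x)$ in mean square. For the noise, (13) with $\psi=1$ yields

$$E\left(\frac1n\sum_{i=1}^n\xi_iK_i\right)^2=\frac{\sigma_\xi^2\,EK_1^2}{n}\to0. \tag{14}$$

Thus $\hat f(x)\to f(x)$ and $\hat g(x)\to m(x)f(x)$ in mean square. Since $f(x)>0$, the ratio converges to $m(x)$ in probability. ∎

**Remark 1:** This contains Theorem 1 of Greblicki and Pawlak (1994) in full. They assume that $|f(y)-f(0+)|$ and $|m(y)-m(0+)|$ are bounded by multiples of positive powers of $y$ on some interval $(0,\delta)$, and that $Em^2(X)<\infty$. Then $(1+m^2)f$ is bounded on $(0,\delta)$, so this interval contributes a finite amount to (9). The rest contributes at most $\delta^{-1/2}(1+Em^2(X))$. Their conditions $N(n)\to\infty$ and $N(n)/n\to0$ imply (11). Their restriction on the growth of $f$ at infinity is not needed.

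**Remark 2:** The weaker condition (11) appears in their Remark 2 for bounded $m$ and $f$, where it is derived from an asymptotic formula of Uspensky (1927). Theorem 1 requires neither the boundedness nor the formula.

## 4. The Nonlinearity in Cascade Systems

Let the inputs now be indexed by all integers, and let

$$Y_i=\sum_{j=0}^\infty k_j\,m(X_{i-j})+Z_i. \tag{15}$$

The noise $\{Z_i\}$ has the properties required of $\{\xi_i\}$ in Sec. 3, with variance $\sigma_Z^2$. We assume that $Em^2(X)<\infty$ and

$$k_0=1,\qquad\sum_{j=0}^\infty|k_j|<\infty. \tag{16}$$

Put $\alpha=Em(X)\sum_{j\ge1}k_j$, $\mu=m+\alpha$ and $V_i=m(X_i)-Em(X)$. Then

$$Y_i=\mu(X_i)+\xi_i,\qquad\xi_i=\sum_{j=1}^\infty k_jV_{i-j}+Z_i. \tag{17}$$

If $m$ satisfies (9), so does $\mu$. The noise entered the proof of Theorem 1 only through (14), so only that step has to be replaced.

Fix a lag $j\ge1$. The variables $V_{i-j}K_i$, $i=1,\dots,n$, are orthogonal. Indeed, if $i<r$, the centered factor $V_{i-j}$ is independent of $K_iV_{r-j}K_r$, which involves only later inputs. All these products are integrable, because the $K_i$ are bounded for fixed $n$.

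Write $\|U\|=(EU^2)^{1/2}$. By independence, $\|V_{i-j}K_i\|=\|V_0\|\,\|K_1\|$. The triangle inequality over the lags now gives

$$\left\|\frac1n\sum_{i=1}^n\xi_iK_i\right\|\le\left(\sigma_Z+\|V_0\|\sum_{j=1}^\infty|k_j|\right)\frac{\|K_1\|}{\sqrt n}. \tag{18}$$

The right-hand side tends to zero by (13) and (11). We have thus proved the next result.

**Theorem 2.** In the system (15), let (9), (11) and (16) hold, and let $Em^2(X)<\infty$. Then

$$\hat m(x)\to m(x)+Em(X)\sum_{j=1}^\infty k_j\quad\text{as }n\to\infty$$

in probability, for each $x>0$ such that $m$ and $f$ are differentiable at $x$ and $f(x)>0$.

## 5. The Nonlinearity in Parallel Systems

With the input and noise of Sec. 4, consider

$$Y_i=m(X_i)+\sum_{j=0}^\infty k_jX_{i-j}+Z_i, \tag{19}$$

where (16) holds and $EX^2<\infty$. This system has the form (17) with

$$V_i=X_i-EX,\qquad\mu(y)=m(y)+y+EX\sum_{j=1}^\infty k_j.$$

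Since $EX^{3/2}<\infty$, condition (9) again passes from $m$ to $\mu$. The proof of (18) is unchanged, and we obtain the following.

**Theorem 3.** In the system (19), let (9), (11) and (16) hold, and let $EX^2<\infty$. Then

$$\hat m(x)\to m(x)+x+EX\sum_{j=1}^\infty k_j\quad\text{as }n\to\infty$$

in probability, for each $x>0$ such that $m$ and $f$ are differentiable at $x$ and $f(x)>0$.

**Remark 3:** By Remark 1, Theorems 2 and 3 give Theorems 3 and 4 of Greblicki and Pawlak (1994). The condition $f(x)>0$ is not repeated in their statements, but it has to be understood there. If $f$ vanishes near $x$, a smooth change of $m$ near $x$ has no effect on the data.

## 6. Concluding Remarks

Lemma 1 takes the place of the two quoted estimates of Laguerre functions in the original proof. The Appendix takes the place of the equiconvergence theorem, the verification of its hypotheses, and the convergence test for trigonometric series. Inequality (18) replaces the covariance calculations for both dynamic systems.

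Only pointwise consistency has been treated. Greblicki and Pawlak (1994, Theorem 2) also state that $E\int(\hat m-m)^2f^2\to0$ when $m$ and the noise are bounded. That separate statement fails for the unmodified ratio (10), which can have poles.

To see this, take $f(y)=e^{-y}$, $m=0$, independent $\xi_i$ uniform on $[-1,1]$, and $1\le N<n$. The function $d_N(\cdot,0)$ is positive at the origin and orthogonal to $l_0-l_1=ye^{-y/2}$, so it changes sign. Hence $\hat f$ has a zero $t>0$ whenever all the $X_i$ are small enough, which is an event of positive probability. Since $d_N(t,\cdot)$ has at most $N$ zeros, almost surely some $d_N(t,X_i)$ is nonzero. Conditionally on such inputs, $\hat g(t)\ne0$ almost surely, and the integrated error is infinite.

## References

Agmon, S. (1965). *Lectures on Elliptic Boundary Value Problems*. Van Nostrand, Princeton.

Chernoff, P.R. (1980). Pointwise convergence of Fourier series. *Amer. Math. Monthly*, **87**, 399–400.

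Comte, F. and V. Genon-Catalot (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.*, **47**, 273–296.

Erdélyi, T., A.P. Magnus and P. Nevai (1994). Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. *SIAM J. Math. Anal.*, **25**, 602–614.

Greblicki, W. and M. Pawlak (1994). Nonparametric recovering nonlinearities in block-oriented systems with the help of Laguerre polynomials. *Control–Theory and Advanced Technology*, **10**, 4, 771–791.

Greblicki, W. and M. Pawlak (2008). *Nonparametric System Identification*. Cambridge University Press, Cambridge.

Muckenhoupt, B. (1970). Equiconvergence and almost everywhere convergence of Hermite and Laguerre series. *SIAM J. Math. Anal.*, **1**, 295–321.

Szegö, G. (1978). *Orthogonal Polynomials*. Amer. Math. Soc., Providence, Fourth Edition.

Uspensky, J.V. (1927). On the development of arbitrary functions in series of Hermite's and Laguerre's polynomials. *Annals of Math.*, **28**, 593–619.

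## Appendix

The following fact was used in (12). It is known as a consequence of the equiconvergence theorem, but here it is proved directly.

**Theorem A.** Let $\varphi$ be measurable, let $\int y^{-1/4}|\varphi(y)|\,dy<\infty$, and let $\varphi$ be differentiable at $x>0$. Then

$$\int d_N(x,y)\varphi(y)\,dy\to\varphi(x)\quad\text{as }N\to\infty.$$

*Proof.* Define $h(y)$ for $y\ne x$ by

$$\varphi(y)=\varphi(x)e^{(x-y)/2}+(x-y)h(y).$$

Differentiability makes $h$ bounded near $x$. Together with (7), this shows that $\int|h|w<\infty$. The first term on the right is a multiple of $l_0$, so its integral against $d_N(x,\cdot)$ equals $\varphi(x)$ for every $N$. It remains to show that

$$T_Nh:=\int(x-y)\,d_N(x,y)h(y)\,dy\to0.$$

By (6), $|T_Nh|\le2w(x)\int|h|w$, so the linear functionals $T_N$ are uniformly bounded on $L_1(w\,dy)$. Smooth functions with compact support in $(0,\infty)$ are dense in this space, so we may assume that $h$ is one of them.

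Put $c_k=\int hl_k$. By (1), two integrations by parts, and Bessel's inequality for $Ah$,

$$\left(k+\tfrac12\right)c_k=\int(Ah)\,l_k\to0.$$

By (5), the sequence $l_k(x)$ is bounded. Therefore (2) and (3) give

$$T_Nh=(N+1)\left[l_N(x)\,c_{N+1}-l_{N+1}(x)\,c_N\right]\to0.\qquad∎$$
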